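# Lower bounds on the assignment correlation with implications for balancing outlying covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

When covariates contain outliers, a design that balances them can have highly correlated assignment vectors, which makes the mean squared error (MSE) of the treatment effect estimator variable. We ask how much of this risk a better design could remove. We consider $N$ units in two equal groups, a fixed number $k$ of arbitrary covariates and a fixed threshold on the Mahalanobis distance. Risk is the standard deviation of the MSE under random relabelling of the outcomes, on a scale from $0$ to $N$.

First, every design that meets the threshold has risk at least $(k+2)^{-3/2}\log(1/p)$ minus a constant, where $p$ is the fraction of assignments that meet a fixed, slightly larger threshold. Rerandomization at the larger threshold attains this bound up to a factor depending only on $k$ and an additive constant. Second, with one covariate, no design has less than $\gamma\approx0.9486$ times the risk of rerandomization at the same threshold, apart from an arbitrarily small loss in $\gamma$ and an additive $O(\log N)$ term. This constant is sharp. Finally, for $k\ge2$ and small thresholds, we construct covariates on which rerandomization is beaten by a factor of order $k^{0.79}$. The exact exponent of $k$ remains open.

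## 1 Introduction

A common way to make treated and control units comparable is to discard the assignments under which their covariate means differ too much. Rerandomization (Morgan and Rubin, 2012) draws uniformly from the assignments that remain. Algorithms such as pair switching (Krieger et al., 2019) search for balanced assignments directly.

Nordin and Schultzberg (2020) quantified the risk of such restrictions. They showed that, behind a veil of ignorance, the variance of the MSE is linear in the *assignment correlation*, the mean squared correlation between the assignment vectors of the design. In their simulations this quantity was small for normal covariates but could be very large when the covariates contained outliers.

Their diagnostic detects a risky design, but it does not say whether a safer one with the same balance exists. An experimenter need not use all acceptable assignments, or use them equally often. One could hope to select a few that are nearly uncorrelated and thereby remove most of the risk. This paper studies how far that can go.

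Earlier work addresses related questions. Kapelner et al. (2019) use a tail criterion to choose among rerandomization thresholds, and Kallus (2021) shows that rerandomization is generally not minimax optimal. Wang and Li (2022) justify the asymptotics of rerandomization under conditions on leverage, and they suggest trimming extreme covariates. The Gram–Schmidt walk of Harshaw et al. (2024) controls both imbalance and worst-case MSE. Its guarantee on imbalance scales with the largest leverage, so it does not reach small thresholds when an outlier is present. Zhang (2022) proves that optimizing the balance of a random design is NP-hard when the number of covariates is unrestricted. We know of no earlier lower bound that determines the order of the smallest attainable risk for every covariate matrix.

We give such a bound for a fixed number of covariates and a fixed threshold. Up to constants and a small slack in the threshold, the smallest risk is the logarithm of the inverse acceptance probability. With one covariate no slack is needed, and we find the exact constant. Once the risk is much larger than $\log N$, the best design improves on rerandomization by at most about 5.1 percent, and some covariates allow that much. With $k\ge2$ covariates, the largest improvement factor in the high-risk regime is of an order between $k^{0.79}$ and $k^{1.5}$.

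The proofs use several known ideas. The upper bound for rerandomization is the level-2 inequality of Boolean analysis (O'Donnell, 2014). The lower bound uses the leverage reweighting of Cohen et al. (2015), in a role similar to that of the rescaling in Forster's (2002) bound on sign rank. The one-covariate argument is a form of Gibbs conditioning (Csiszár, 1984). Its truncated quadratic problem is closely related to Montgomery-Smith's (1990) description of Rademacher tails. The last example combines a standard subset-sum gadget with tensor powers of a sign matrix.

Section 2 sets out the framework and the results, Section 3 draws implications for common designs, and Section 4 discusses limitations. Proofs are in the supplementary material.

## 2 Theory of the smallest attainable risk

Let $N$ be even. We code an assignment as $s\in\{-1,1\}^N$, with $1$ for treatment. The set $\Omega$ of assignments with $\sum_is_i=0$ has $N_A=\binom{N}{N/2}$ elements.

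**Definition of a design.** A design is a probability distribution on $\Omega$ that gives $s$ and its mirror $-s$ the same probability. Its covariance matrix is $\Sigma=E[ss^T]$, and its *risk* is
$$D=\|\Sigma-\Sigma_0\|_F .$$
Here $\Sigma_0=\frac{N}{N-1}(I-\mathbf 1\mathbf 1^T/N)$ is the covariance matrix of complete randomization and $\|\cdot\|_F$ is the Frobenius norm.

If $s$ and $s'$ are independent draws from the design, expanding the norm gives
$$D^2=N^2\Big(\bar\varphi-\frac1{N-1}\Big),\qquad \bar\varphi=E\Big(\frac{s^Ts'}{N}\Big)^2. \tag{1}$$
In particular, $D\le N$.

Nordin and Schultzberg (2020) consider designs that are uniform on $H$ assignments. For these, $\bar\varphi=2/H+(1-2/H)\varphi$, where $\varphi$ is their assignment correlation. Their theorem 4, applied to all relabellings of a design, says that the variance of the MSE equals $4\psi D^2/N^4$, where $\psi$ depends only on the potential outcomes. So $D$ is proportional to the standard deviation of the MSE. Under their normal calibration, this standard deviation is the fraction $\sqrt2D/N$ of the expected MSE. Our lower bounds allow non-uniform designs, while all our examples are uniform.

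Let $X$ be a fixed covariate matrix with at most $k$ columns, and let $P$ be the orthogonal projection onto the span of its centred columns. We measure imbalance by
$$M(s)=s^TPs,$$
which is the usual Mahalanobis distance multiplied by $N/(N-1)$. Write
$$\mathcal R_a=\{s\in\Omega:M(s)\le a\},\qquad p(a)=|\mathcal R_a|/N_A .$$
Rerandomization is the uniform distribution on $\mathcal R_a$, and we denote its risk by $D(\mathcal R_a)$. We compare it with all designs that satisfy the following condition.

**Condition 1.** The design has $\Pr(M(s)\le a)\ge\beta$, where $0<\beta\le1$.

The main case is $\beta=1$. By Markov's inequality, the case $\beta=1/2$ covers every design whose expected imbalance is at most $a/2$.

To see how an outlier creates risk, take $N=6$ and the single covariate $(4,1,1,-1,-1,0)$. If the first unit is treated, exact balance requires the next two units to be controls and the two after them to be treated. Only one assignment and its mirror remain. With more units, an outlier need not determine the other assignments, but it pushes many of them in a common direction.

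### 2.1 A lower bound from the acceptance probability

A small acceptance probability does not make an arbitrary set of assignments risky, since a small set can contain nearly orthogonal vectors. Our first result shows that it does when the set is defined by a few covariates.

**Theorem 1.** *Let $k\ge1$ and $0\le a<a'$. There are a constant $C=C(k,a,a')$ and an absolute constant $C_0$ such that, for every even $N$ and every $X$ with at most $k$ columns,*

*i) every design satisfying condition 1 has*
$$D\ \ge\ \frac{\beta}{(k+2)^{3/2}}\,\log\frac1{p(a')}-C;$$

*ii) if $p(a')>0$, then $D(\mathcal R_{a'})\le C_0\big(1+\log(1/p(a'))\big)$.*

*Proof.* Given in the supplementary material.

Together, the two parts show that every design with $M\le a$ on all its assignments satisfies
$$D(\mathcal R_{a'})\le C_0(k+2)^{3/2}(D+C)+C_0. \tag{2}$$
No assumption is made on the distribution or the leverage of the covariates.

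The idea behind part i) is that a low-risk design contains an assignment whose covariate imbalance can be reproduced by assignment probabilities that are mostly close to one half. Drawing from those probabilities yields a large number of acceptable assignments.

### 2.2 The sharp constant for one covariate

With one covariate, the outliers leave an imbalance that the other units must offset. Rerandomization does this with the largest entropy. Given the assignment of the outliers, the mean of $s_i$ is then approximately the hyperbolic tangent of an affine function of the covariate. The safest design instead minimizes the sum of the squared means, which replaces the hyperbolic tangent by a truncated linear function. The two curves are close, and the constant below measures their difference.

Let $h(u)=\max_{|v|\le1}(2uv-v^2)$. This equals $u^2$ for $|u|\le1$ and $2|u|-1$ otherwise. Define
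$$g(\kappa,x)=\frac{2\kappa x\tanh x-h(\kappa x)}{\tanh^2x},\qquad \gamma=\max_{0\le\kappa\le1}\ \inf_{x>0}\ g(\kappa,x). \tag{3}$$
We prove that $15/16\le\gamma<0.95$. Numerically, $\gamma\approx0.9486$, with $\kappa\approx0.773$.

**Theorem 2.** *Let $k=1$, $a>0$ and $0<\varepsilon<\gamma$. There is a constant $C=C(a,\varepsilon)$ such that, for every even $N$ and every covariate, every design satisfying condition 1 has*
$$D\ \ge\ \beta(\gamma-\varepsilon)\,D(\mathcal R_a)-C\log N .$$

*Proof.* Given in the supplementary material.

A covariate with a single outlier shows that the constant cannot be increased.

**Theorem 3.** *Let $k=1$, $0<a<1$ and $\varepsilon>0$. There is a $c>0$ such that, for every sufficiently large even $N$, some covariate has $D(\mathcal R_a)\ge cN$ and admits a design supported on $\mathcal R_a$ with*
$$D\le(\gamma+\varepsilon)\,D(\mathcal R_a).$$

*Proof.* Given in the supplementary material.

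So when the risk is much larger than $\log N$, the most that can be gained over rerandomization is about 5.1 percent of the standard deviation of the MSE, or 10 percent of its variance.

**Remark 1.** The proofs also give theorems 2 and 3 with $D$ replaced throughout by the largest eigenvalue of $\Sigma$. This eigenvalue determines the maximum MSE over potential outcomes with a given sum of squares. The same constant therefore governs the minimax criterion.

### 2.3 Improving on rerandomization with several covariates

With several covariates, different assignments of the outliers can leave imbalances in different directions. Rerandomization concentrates on the direction that admits the most assignments. A better design spreads its probability over many directions.

**Theorem 4.** *Let $k\ge2$, $j=\lfloor\log_2k\rfloor$ and $\varepsilon>0$. There is an $a_0>0$ and, for arbitrarily large $N$, a covariate matrix with at most $k$ columns such that*

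*i) some design has $M=0$ on all its assignments and $D\le(3^{-j/2}+\varepsilon)N$;*

*ii) $D(\mathcal R_a)\ge(1-\varepsilon)N$ for every $0\le a\le a_0$.*

*Proof.* Given in the supplementary material.

The gain approaches a factor of $\sqrt3$ with only two covariates. In general $3^{j/2}\ge(k/2)^{0.79}$, so the factor $(k+2)^{3/2}$ in equation (2) cannot be replaced by one of order smaller than $k^{0.79}$.

**Remark 2.** The design in part i) has a bounded number of assignments, whereas rerandomization has exponentially many. The safer design is thus by far the more restricted one.

## 3 Implications for choosing a design

### 3.1 Rerandomization

Theorem 1 ii) bounds the risk in terms of the actual acceptance probability, whatever the covariates are. Keeping a fixed fraction of the best assignments therefore gives bounded risk. Fixing the threshold at a chi-squared quantile does not, because outliers can make the actual acceptance probability far smaller than the nominal one.

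Part i) gives a converse. If any design reaches $M\le a$ with risk $D$, then rerandomization reaches $M\le a'$ after at most $\exp\{(k+2)^{3/2}(D+C)\}$ draws on average.

### 3.2 Algorithmic designs

An algorithm may quickly reach a fixed threshold that rerandomization almost never comes close to. By theorem 1, every such algorithm has a large risk, however it is randomized. With one covariate, theorem 2 adds that a risk much larger than $\log N$ is at least about 95 percent unavoidable whenever rerandomization itself incurs it. The remaining options are to relax the threshold or to change the covariate, for instance by the trimming that Nordin and Schultzberg (2020) recommend.

### 3.3 Which outliers matter

The largest leverage does not decide whether balance is costly. Suppose that the ordinary units have covariate values $\pm1$ in equal numbers, up to one unit, and that the outliers have value $R$, where $\sqrt N\ll R\ll N$. Fix $0<a<1/3$.

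With two outliers, each has leverage close to $1/2$. They cancel when placed in opposite groups, so $p(a)\to1/2$ and the risk of rerandomization is bounded.

With three outliers, each has the smaller leverage $1/3$, but they cannot cancel. The ordinary units must offset at least $(1-\sqrt{3a}-o(1))R$. Every design with $M\le a$ then has $D\ge(1-\sqrt{3a}-o(1))^2R^2/N$, which diverges. The acceptance probability distinguishes the two cases correctly.

## 4 Discussion

For a fixed number of covariates and a fixed threshold, a very high assignment correlation under rerandomization mainly reflects the balance requirement. Another design can reduce the risk by only a bounded factor, subject to the slack and the additive terms in the theorems. With one covariate that factor is $1/\gamma\approx1.054$.

The results have three limitations. First, we have not computed the additive constants, so the theorems give no numerical guarantee for samples as small as $N=50$. Second, the constants in theorems 1 and 2 depend on the thresholds. These theorems do not cover thresholds that shrink with $N$, and theorem 1 compares two different thresholds. Third, we have not determined the exponent of $k$, which lies between $\frac12\log_23\approx0.79$ and $3/2$.

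The construction in theorem 4 works for any matrix whose entries are the signs of nonzero inner products in $\mathbb R^k$. Any such matrix with less correlated rows than ours would improve the lower exponent, which links the remaining question to the study of sign rank.

## SUPPLEMENTARY MATERIAL

### Preliminaries

For $m\in[-1,1]^N$, let $\pi_m$ be the law of independent signs $y_i$ with means $m_i$. Put
$$\mathrm{kl}(u)=\tfrac{1+u}2\log(1+u)+\tfrac{1-u}2\log(1-u)=\sum_{l\ge1}\frac{u^{2l}}{2l(2l-1)}.$$
The series shows that
$$u^2/2\le\mathrm{kl}(u)\le u^2\log2. \tag{A1}$$

Suppose that, on an event of probability at least $\beta$, we select one of $s$ and $-s$ by some rule. Let $\bar m$ be the conditional mean of the selected vector. Then $\Sigma\succeq\beta\bar m\bar m^T$. Since $\Sigma_0\preceq2I$,
$$D\ge\lambda_{\max}(\Sigma)-2\ge\beta\|\bar m\|^2-2. \tag{A2}$$

**Lemma 1.** *Let $\nu$ be a probability law with $\nu\le e^K\pi_m$, where $K\ge1$. For an absolute constant $C$,*
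$$\|E_\nu(y-m)\|\le C\sqrt K,\qquad \big\|E_\nu(y-m)(y-m)^T-\operatorname{diag}(1-m_i^2)\big\|_F\le CK .$$

*Proof.* For a unit vector $u$, Hoeffding's inequality gives $\pi_m(|u^T(y-m)|>t)\le2e^{-t^2/2}$.

For $\|A\|_F=1$, we use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). It says that, under $\pi_m$, the form $(y-m)^TA(y-m)$ deviates from its mean by more than $t$ with probability at most $2e^{-c\min(t,t^2)}$, where $c$ is absolute.

Under $\nu$, these probabilities are at most $e^K$ times as large, and at most one. Integrate over $t$ and take suprema over $u$ and $A$. ∎

**Lemma 2.** *Let $N\ge4$ and let $y$ be uniform on $\{-1,1\}^N$. Obtain $\tilde s$ by reversing $|\mathbf 1^Ty|/2$ coordinates, chosen uniformly among those with the majority sign. Then $\tilde s$ is uniform on $\Omega$, and*

*i) there are $\alpha$ and $\rho\ge1-2/\sqrt N$ such that $E[y_iy_j\mid\tilde s]=\alpha+\rho\tilde s_i\tilde s_j$ for all $i\ne j$;*

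*ii) if $|\mathbf 1^Ty|\le\sqrt N$, then $E[\|P(\tilde s-y)\|^2\mid y]\le4k/\sqrt N+\|Py\|^2/N$.*

*Proof.* The joint law of $(y,\tilde s)$ is invariant under permutations and under a global change of sign. This gives uniformity and the affine form in i). It also gives
$$\Pr(y_i\ne\tilde s_i\mid\tilde s)=\frac{E|\mathbf 1^Ty|}{2N}\le\frac1{2\sqrt N}.$$
Hence $E[y_iy_j\mid\tilde s]$ is within $2/\sqrt N$ of $\tilde s_i\tilde s_j$, which proves the bound on $\rho$.

For ii), let $U$ be the set of coordinates with the majority sign. A given coordinate of $U$ is reversed with probability $q_1\le N^{-1/2}$, and a given pair with probability $q_2\le q_1^2$. The expectation is therefore at most $4q_1\operatorname{tr}P+4q_2\|P\mathbf 1_U\|^2$. Since $P\mathbf 1=0$, we have $P\mathbf 1_U=\pm Py/2$. ∎

### Proof of theorem 1

**Part ii).** We may assume $N\ge16$, since $D\le N$. In lemma 2, condition on $\tilde s\in\mathcal R_{a'}$. The conditional law of $y$ is at most $\pi_0/p(a')$. Unconditionally $E[y_iy_j]=0$ for $i\ne j$, so lemma 2 i) gives
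$$E[yy^T\mid\tilde s\in\mathcal R_{a'}]-I=\rho(\Sigma-\Sigma_0),$$
where $\Sigma$ is the covariance matrix of rerandomization and $\rho\ge1/2$. Now apply lemma 1 with $m=0$.

**Part i).** Let $d=k+1$. Choose an $N\times d$ matrix $Z$, with rows $z_i^T$, such that $ZZ^T=P+\mathbf 1\mathbf 1^T/N$. Then $Z^TZ\preceq I$ and $\sum_i\|z_i\|^2\le d$. Put
$$\delta=\min\{1/2,(\sqrt{a'}-\sqrt a)/3\}.$$
Constants in this proof depend only on $k$, $a$ and $a'$.

*Step 1: rounding.* For $\eta>0$, let $T=\{i:\|z_i\|>\eta\}$, so that $|T|\le d/\eta^2$. We claim that $\eta$ and $c>0$ can be chosen so that
$$\pi_m\big(\|Z^T(y-m)\|\le\delta\big)\ge c\quad\text{whenever $|m_i|=1$ for all $i\in T$.} \tag{A3}$$

The vector $Z^T(y-m)$ is a sum of independent centred terms. Its covariance is at most $I$, and the third absolute moments of the terms sum to at most $2\eta d$. Take a smooth function with values in $[0,1]$ that equals one on the ball of radius $\delta/2$ and vanishes outside the ball of radius $\delta$.

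Replace the terms one at a time by Gaussian terms with the same covariance. By Taylor's formula, this changes the expectation of the function by at most $C\eta$ in total. The Gaussian expectation is at least $\Pr(\chi^2_d\le\delta^2/4)$. So (A3) holds for a sufficiently small $\eta$, which we now fix.

*Step 2: a fractional assignment of small norm.* Put $B=(2d+\sqrt d\,D)/\beta$ and $\epsilon=\delta^2/B$. Minimize
$$F(u)=\log\det\Big(\epsilon I+\sum_{i\notin T}e^{u_i}z_iz_i^T\Big)-\frac1B\sum_{i\notin T}u_i$$
over $u_i\le0$. A minimum exists because the first term is bounded below and the second diverges as any $u_i\to-\infty$.

At the minimum, set $w_i=e^{u_i/2}$ for $i\notin T$ and $w_i=0$ for $i\in T$. Define
$$W=\operatorname{diag}(w_i),\qquad G=Z^TW^2Z,\qquad Q=WZ(\epsilon I+G)^{-1}Z^TW .$$
Then $0\preceq Q\preceq I$, and $Q$ has rank at most $d$.

We have $\partial F/\partial u_i=Q_{ii}-1/B$. Optimality therefore gives $Q_{ii}\le1/B$ for all $i$, with equality when $i\notin T$ and $w_i<1$. Since $\operatorname{tr}Q\le d$, at most $|T|+dB$ indices have $w_i<1$.

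Under the design,
$$E[s^TQs]\le\operatorname{tr}(Q\Sigma_0)+\|Q\|_FD\le2d+\sqrt d\,D=\beta B .$$
By condition 1, there is therefore an $s\in\mathcal R_a$ with $s^TQs\le B$. Fix it and let $v=Qs$. Then
$$v_i^2\le Q_{ii}\,s^TQs\le1,\qquad\|v\|^2\le B .$$

Define $m_i=(1-w_i)s_i+w_iv_i$. This vector lies in $[-1,1]^N$, agrees with $s$ on $T$, and satisfies
$$\|m\|^2\le|T|+(d+1)B. \tag{A4}$$
Moreover, $Z^T(s-m)=\epsilon(\epsilon I+G)^{-1}Z^TWs$. Hence
$$\|Z^T(s-m)\|^2\le\epsilon\,s^TQs\le\delta^2. \tag{A5}$$

*Step 3: counting.* Under $\pi_m$, consider the log likelihood ratio
$$\log\frac{\pi_m(y)}{\pi_0(y)}=\sum_i\log(1+m_iy_i).$$
By (A1), its mean is at most $\|m\|^2\log2$. Its variance is at most $\|m\|^2$, because a coordinate with $m_i=\tanh\xi$ contributes $\xi^2\operatorname{sech}^2\xi\le\tanh^2\xi$, and one with $|m_i|=1$ contributes zero. By Chebyshev's inequality, it exceeds $\|m\|^2+C$ with probability at most $c/2$.

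Together with (A3) and (A5), this gives
$$\pi_0\big(\|Z^T(y-s)\|\le2\delta\big)\ge\tfrac c2\,e^{-\|m\|^2-C}.$$
Every $y$ in this event has $\|Py\|\le\sqrt a+2\delta$ and $|\mathbf 1^Ty|\le\sqrt N$.

If $N$ exceeds a constant, lemma 2 ii) shows that $\|P(\tilde s-y)\|\le\delta$ with conditional probability at least $1/2$. In that case $M(\tilde s)\le a'$. Since $\tilde s$ is uniform on $\Omega$, (A4) yields
$$\log\frac1{p(a')}\le(d+1)B+C .$$
For smaller $N$, the same inequality follows from $p(a')\ge2^{-N}$. Substituting the value of $B$ and using $(d+1)\sqrt d\le(k+2)^{3/2}$ proves part i). ∎

### Proof of theorem 2

Write $\mathcal R=\mathcal R_a$, $H=|\mathcal R|$ and $\Lambda=\log(1/p(a))$. Fix a small $\delta\le1/4$, and then a large $K=K(a,\delta)\ge128/\delta^2$.

If $\Lambda<K\log N$, the result follows from theorem 1 ii). So assume $\Lambda\ge K\log N$. Since $\Lambda\le N\log2$, taking $K$ large also makes $N$ as large as needed.

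We have $\mathcal R=\{s\in\Omega:|z^Ts|\le r\}$ for a unit vector $z$ and $r=\sqrt a$. We may increase $r$ slightly and then perturb $z$, without changing $\mathcal R$, so that the $z_i$ are distinct. Let $T=\{i:|z_i|>r/2\}$. Then $|T|\le4/a$. Put $n=N-|T|$.

*Step 1: accepted assignments are extreme.* For $\sigma\in\{-1,1\}^T$, let $\Omega_\sigma$ consist of the assignments in $\Omega$ that equal $\sigma$ on $T$. Join two of them if they differ by switching a treated and a control unit outside $T$.

This is a Johnson graph. Its degree is at most $n^2/4$, and its smallest positive Laplacian eigenvalue is $n$ (Brouwer et al., 1989, Section 9.1). Hence any set $U$ containing at most half of its vertices has at least $n|U|/2$ boundary edges.

A switch changes $z^Ts$ by at most $2r$. So no edge joins $\{z^Ts>r\}$ to $\{z^Ts<-r\}$. Let $U$ be the smaller of these two subsets of $\Omega_\sigma$. All its boundary edges end in $\mathcal R$, which gives $|U|\le nH/2$.

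It follows that at least one member $s$ of each mirror pair in $\mathcal R$ satisfies
$$\big|\{y\in\Omega_{s_T}:z^Ty\ge z^Ts\}\big|\le NH. \tag{A6}$$
Let $\mathcal R^+$ contain one such member from each pair.

*Step 2: an exponential tilt.* For $\lambda\ge0$, put $\xi_i=0$ for $i\in T$ and $\xi_i=\lambda z_i-\mu$ otherwise. Here $\mu$ is the unique number for which $\sum_i\tanh\xi_i=0$. Define
$$m_i=\tanh\xi_i,\qquad V=\|m\|^2,\qquad J=\sum_i\mathrm{kl}(m_i).$$
Both $V$ and $J$ are continuous in $\lambda$ and vanish at zero. As $\lambda\to\infty$, we have $\liminf V\ge n-1$, because the $z_i$ are distinct.

Take the smallest $\lambda$ at which $J=(1-\delta)\Lambda$ or $V=(1-\delta)N$. By (A1) and $\Lambda\le N\log2$,
$$J\le(1-\delta)\Lambda,\qquad V\le(1-\delta)N,\qquad\Lambda\le V\le2\Lambda. \tag{A7}$$
Direct calculation gives
$$\pi_m(y)=2^{-N}\exp\{J+\xi^T(y-m)\}. \tag{A8}$$

For $|u|\le1/2$, the cumulant generating function of $\xi^T(y-m)$ under $\pi_m$ has second derivative
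$$\sum_i\xi_i^2\operatorname{sech}^2((1+u)\xi_i)\le\sum_i4\tanh^2(\xi_i/2)\le4V .$$
Put $t=\delta\Lambda/2$. Chernoff's bound with $u=\pm\delta/16$ gives
$$\pi_m\big(|\xi^T(y-m)|>t\big)\le2e^{-\delta^2\Lambda/64}\le2N^{-2}. \tag{A9}$$

We also use the local limit theorem for a sum $S$ of independent Bernoulli variables with variance $b^2$ (see Pitman, 1997). Uniformly in the integer $l$,
$$\Pr(S=l)=(2\pi b^2)^{-1/2}e^{-(l-ES)^2/(2b^2)}+O(b^{-2}).$$
Under $\pi_m$, the sum $\sum_{i\notin T}y_i$ has mean zero and variance $n-V\ge\delta N/2$. The signs on $T$ are uniform, and $|T|$ is bounded. Therefore $\pi_m(\Omega_\sigma)\ge c(a,\delta)/\sqrt N\ge2/N$ for every $\sigma$.

By (A9), the set $E_\sigma=\{y\in\Omega_\sigma:|\xi^T(y-m)|\le t\}$ has $\pi_m(E_\sigma)\ge1/N$. Using (A8), $H\le2^Ne^{-\Lambda}$ and $e^{\delta\Lambda/2}>N^2$, we obtain
$$|E_\sigma|\ge2^Ne^{-J-t}/N\ge He^{\delta\Lambda/2}/N>NH .$$

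On $\Omega_\sigma$, the quantity $\xi^Ty$ is an increasing affine function of $z^Ty$. If some $s\in\mathcal R^+$ had $\xi^Ts<\xi^Tm-t$, then all of $E_{s_T}$ would be counted in (A6), a contradiction. Thus
$$\xi^Ts\ge\xi^Tm-t\qquad\text{for every }s\in\mathcal R^+. \tag{A10}$$

*Step 3: the risk of an arbitrary design.* Condition on $s\in\mathcal R$, select the representative in $\mathcal R^+$, and let $\bar m$ be its mean. Let $\kappa$ attain the maximum in equation (3). The definition of $h$ gives $\bar m_i^2\ge2\kappa\xi_i\bar m_i-h(\kappa\xi_i)$. Summing and using (A10),
$$\|\bar m\|^2\ge\sum_i\big(2\kappa\xi_i\tanh\xi_i-h(\kappa\xi_i)\big)-2t\ge(\gamma-\delta)V .$$
By (A2),
$$D\ge\beta(\gamma-\delta)V-2. \tag{A11}$$

*Step 4: the risk of rerandomization.* If $V=(1-\delta)N$, then $D(\mathcal R)\le N\le(1+2\delta)V$.

Otherwise $J=(1-\delta)\Lambda$. Let $\nu$ be uniform on $\mathcal R^+$, so that $E_\nu[ss^T]$ is the covariance matrix $\Sigma$ of rerandomization. By (A8), (A10) and $N_A\ge2^N/N$,
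$$\nu\le2Ne^{\Lambda-J+t}\,\pi_m\le e^{2\delta\Lambda}\,\pi_m .$$
Expand $ss^T$ around $m$ and apply lemma 1. With an absolute constant $C$,
$$\big\|\Sigma-mm^T-\operatorname{diag}(1-m_i^2)\big\|_F\le C\big(\delta\Lambda+\sqrt{V\delta\Lambda}\big)\le2C\sqrt\delta\,V .$$
Also, $\|mm^T\|_F=V$ and $\|\operatorname{diag}(1-m_i^2)-\Sigma_0\|_F\le\sqrt V+2$.

In both cases, therefore, $D(\mathcal R)\le(1+C'\sqrt\delta)V$ for an absolute constant $C'$. Combining this with (A11) and taking $\delta$ small completes the proof. ∎

### Proof of theorem 3

The function $g$ is continuous and concave in $\kappa\in[0,1]$. By the minimax theorem (Fan, 1953), there is a finitely supported probability measure $\nu$ on $(0,\infty)$ such that
$$\int g(\kappa,x)\,d\nu(x)\le\gamma+\varepsilon/2\qquad\text{for all }\kappa\in[0,1].$$
Let $Y$ take the support points $x_l$ with probabilities $q_l$ proportional to $\nu(\{x_l\})/\tanh^2x_l$. Put
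$$b=E[Y\tanh Y],\qquad v=E[\tanh^2Y],\qquad f(u)=\min(u,1).$$

Since $f\ge\tanh$ on $(0,\infty)$, some $\kappa\in(0,1]$ satisfies $E[Yf(\kappa Y)]=b$. For $u\ge0$ we have $h(u)=2uf(u)-f(u)^2$. Consequently,
$$E[f(\kappa Y)^2]=2\kappa b-E[h(\kappa Y)]=v\int g(\kappa,x)\,d\nu(x)\le(\gamma+\varepsilon/2)v. \tag{A12}$$

Now define the covariate. For each $l$, take $q_lN/2+O(1)$ ordinary units with value $x_l$, and equally many with value $-x_l$. Add one unit with value zero and one outlier with value $R=bN/(1-\sqrt a)$.

The centred covariate has norm $R+O(1)$. An assignment in $\Omega$ that makes the outlier a control is therefore accepted exactly when the signed sum over the ordinary units lies in an interval
$$\Big[\,bN+O(1),\ \frac{1+\sqrt a}{1-\sqrt a}\,bN+O(1)\Big]. \tag{A13}$$

*Rerandomization.* Group the ordinary units by covariate value. Let group $e$ have size $n_e$ and value $x_e$, and let $m_e$ be the mean of its signs. The number of ways to obtain given group means is
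$$2^N\exp\Big\{-\sum_en_e\,\mathrm{kl}(m_e)+O(\log N)\Big\}.$$
There are only polynomially many possible vectors of means.

The function $\mathrm{kl}$ is strictly convex, with derivative $\operatorname{artanh}$. So in the limit, subject to the lower constraint in (A13), the sum in the exponent has the unique minimizer $m_e=\tanh x_e$. Accepted assignments exist within $O(1/N)$ of this point: give opposite means to opposite groups and treat the unit with value zero.

Hence, given that the outlier is a control, the group means converge in probability to $\tanh x_e$. By (A2),
$$D(\mathcal R_a)\ge(v-o(1))N .$$

*A better design.* Make the outlier a control and treat the unit with value zero. In the groups with values $\pm x_l$, fix opposite means $\pm f(\kappa x_l)+O(1/N)$. The rounding can be chosen so that (A13) holds, because $b<E[Y]$ implies that $f(\kappa x_l)<1$ for some $l$. Randomize uniformly within each group, and add the mirrors.

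Let $\bar m$ be the mean before mirrors are added. Then $\Sigma$ equals $\bar m\bar m^T$ plus a block-diagonal matrix of operator norm at most two. By (A12),
$$D\le\|\bar m\|^2+O(\sqrt N)\le(\gamma+\varepsilon/2+o(1))\,vN .$$
This proves the theorem with $c=v/2$. ∎

### Bounds on $\gamma$

For the lower bound, take $\kappa=3/4$. If $x\le4/3$, then $g=1-(1-\frac34x\coth x)^2$. Here $\frac34x\coth x$ lies in $[0.75,1.15]$, so $g\ge15/16$.

If $x\ge4/3$, put $u=1-\tanh x$, so that $u\le\min(0.13,2e^{-2x})$. The inequality $g\ge15/16$ is equivalent to
$$u\Big(\frac32x-\frac{15}8+\frac{15}{16}u\Big)\le\frac1{16}.$$
The left side is at most $3e^{-2x}(x-1.16)\le\frac32e^{-3.32}<0.055$. Thus $\gamma\ge15/16$.

For the upper bound, suppose first that $\kappa\le0.776$. As $x\to0$, $g$ tends to $1-(1-\kappa)^2<0.9499$. If $\kappa\ge0.776$, then $g(\kappa,1.65)\le g(0.776,1.65)<0.949$. Thus $\gamma<0.95$.

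### Proof of theorem 4

*Step 1: weakly correlated sign vectors.* For $i,l\in\{1,\dots,n\}$, the vectors $(1,i)$ and $(\frac12-l,1)$ have inner product $i-l+\frac12$. The sign vectors belonging to $l$ and $l'$ therefore have correlation $1-2|l-l'|/n$. For independent uniform $l$ and $l'$, the mean square of this correlation tends to $1/3$ as $n\to\infty$.

Taking $j$-fold tensor products gives $L=n^j$ vectors $u_i$ and $L$ vectors $\theta_l$ in $\mathbb R^{2^j}$. All their inner products satisfy $|\theta_l^Tu_i|\ge2^{-j}$. The sign vectors $(\operatorname{sgn}\theta_l^Tu_i)_i$ have mean squared correlation tending to $3^{-j}$.

Fix $n\ge2$ so that the square root of this mean is at most $3^{-j/2}+\varepsilon/2$. The constants below depend only on $n$ and $j$.

*Step 2: the covariates.* Fix a small rational $\delta>0$, and let $q$ be large with $\delta q$ an integer. For each $i$, take $q$ ordinary units with covariate $u_i$ and $q$ with covariate $-u_i$.

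Let $s^l$ assign the sign of $\theta_l^Tx$ to each ordinary unit with covariate $x$. This treats exactly half of them. Let $b_l$ be the resulting signed sum of their covariates, and put $b_0=(1-2\delta)b_1$.

With $e_1$ the first coordinate vector and $A$ a large constant, add the following units:

- $L+1$ *selectors*, indexed by $l=0,\dots,L$, with covariates $-b_l/2+Aq\,e_1$;
- one *anchor*, with covariate $-\frac12\sum_{l=0}^Lb_l+(L-1)Aq\,e_1$;
- $L-2$ *fillers*, with covariate zero.

Then $N=2L(q+1)$. For any assignment, the terms involving $A$ contribute $Aq\zeta e_1$ to $X^Ts$. Here the integer $\zeta$ is the sum of the selector signs plus $L-1$ times the sign of the anchor. The remaining terms have total norm at most $C_1q$. Choose $A=2C_1$.

If $s\in\mathcal R_{a_0}$, then $\|X^Ts\|\le\sqrt{a_0}\,\|X\|_F\le C_2\sqrt{a_0}\,q$. For small $a_0$, this forces $\zeta=0$. After replacing $s$ by its mirror if necessary, the anchor and exactly one selector $l$ are then treated.

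The selectors and the anchor together contribute $-b_l$. So the signed sum over the ordinary units is within $C_2\sqrt{a_0}\,q$ of $b_l$.

Take the inner product with $\theta_l$, or with $\theta_1$ when $l=0$. Each disagreement with the corresponding sign vector lowers this inner product by at least $2^{1-j}$. Therefore:

- if $l\ge1$, the ordinary units differ from $s^l$ in at most $C_3\sqrt{a_0}\,q$ places;
- if $l=0$, they differ from $s^1$ in at most $C_3(\delta+\sqrt{a_0})q$ places.

*Step 3: the better design.* For each $l=1,\dots,L$, use $s^l$ on the ordinary units. Treat the anchor, selector $l$ and all fillers, and make the other selectors controls. This assignment belongs to $\Omega$ and has $X^Ts=0$.

Take the uniform design on these $L$ assignments and their mirrors. The number of non-ordinary units is bounded. By step 1 and equation (1), $D\le(3^{-j/2}+\varepsilon)N$ for large $q$. This proves part i).

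*Step 4: rerandomization.* Starting from $s^1$, reverse exactly $\delta q$ signs in each of the $2L$ groups of ordinary units. Half of the ordinary units are still treated, and their signed sum is $b_0$. With the anchor, selector $0$ and the fillers treated, this gives at least $\binom q{\delta q}$ assignments with $M=0$.

By step 2, the number of assignments in $\mathcal R_{a_0}$ with a selector $l\ge1$ is at most
$$\exp\{C_4\,q\sqrt{a_0}\log(1/a_0)+C_4\}.$$
Choose $a_0\le\delta^2$ so small that this is $o\big(\binom q{\delta q}\big)$ as $q\to\infty$.

Uniformly in $0\le a\le a_0$, rerandomization then uses selector $0$ with probability tending to one. Let $\bar m$ be its mean given that the anchor is treated. By step 2, the inner product of $\bar m$ with $s^1$ over the ordinary units is at least $(1-C_5\delta-o(1))N$. The Cauchy–Schwarz inequality and (A2) give
$$D(\mathcal R_a)\ge(1-2C_5\delta-o(1))N .$$
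Taking $\delta$ small proves part ii). ∎
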